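# Limits of tuning-free volatility proxies on rolling windows: A minimax deviation perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking of volatility forecasts over $T$ dates is only as reliable as the average error of the volatility proxy. Wang, An and Zhu (2021) obtain the rate $\sqrt{z/T}$ for this error, with exception probability of order $e^{-z}$, using a truncation level that involves the true fourth moment. In practice they estimate that level from a rolling window. We determine what any proxy built from windows of $m$ returns can achieve when the fourth moment is unknown. Let the returns be i.i.d., let $\kappa$ be the variance of a squared return, and put $\ell=1+\log\lceil T/m\rceil$. For $z$ above a universal constant and $m$ above a universal multiple of $\ell+z/\ell$, the minimax error of nonnegative proxies, in units of $\sqrt\kappa$, is of order
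$$\min\Big\{e^{z/2}/\sqrt T,\ \sqrt{(\ell+z)/(m\ell)}\Big\}.$$
Allowing negative values multiplies the second term by $\min\{1,\sqrt{\ell+z}/\ell\}$, and this is also sharp. Hence, as $z\to\infty$, the error $\sqrt{\kappa z/T}$ requires a window proportional to the whole sample. We also treat fixed $\kappa$, with the variance known up to a factor of two. If $z\to\infty$ and $m=o(T/z^2)$, a single deterministic clipping level is asymptotically as good as any given rolling proxy, up to a universal factor and for all $\kappa$ at once.

## 1 Introduction

Risk managers regularly have to choose between volatility forecasts without ever observing the volatility. They score the forecasts against a proxy instead. Patton (2011) characterized the losses for which an unbiased proxy preserves the ranking in expectation, and Holzmann and Klar (2023) showed how better proxies increase the power of comparative tests. Wang, An and Zhu (2021), referred to below as WAZ, asked how likely the ranking is to be wrong in a finite sample. For returns with four moments and slowly varying volatility, they proposed three robust proxies whose average error has the sub-Gaussian order $\sqrt{z/T}$.

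Their Theorems 3–5 set the truncation level using the population fourth moment. The procedure they recommend estimates it. The tuning-free Huber equations of Wang, Zheng, Zhou and Zhou (2021) are solved on a window next to each date, and the fitted level is inflated according to the total sample size. This leaves open whether such a rule, or any other rule that only sees the window, can match the oracle.

The literature on mean estimation gives reason for optimism. An unknown variance does not affect the sub-Gaussian rate when the whole sample is available (Devroye et al., 2016; Lugosi and Mendelson, 2021; Oliveira et al., 2025). Asymptotically it does not even affect the leading constant of Catoni (2012); see Lee and Valiant (2022) and, for finite samples, Rubtsov (2026). The impossibility results in that literature concern other tasks, such as covering many confidence levels with one estimator (Devroye et al., 2016) or reporting a confidence interval (Hammouda et al., 2026). We consider point estimation at one known level.

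In this work, we show that the restriction to a window has a large cost, and we compute that cost up to universal constants for i.i.d. returns. Take $z=\log T$ and $m\asymp\sqrt T$, the order of window that appears in the conditions of WAZ. The best error of a nonnegative proxy that holds for all laws is then of order $\sqrt\kappa\,T^{-1/4}$, which a single window already achieves with constant probability. The full-sample benchmark is $\sqrt{\kappa\log T/T}$.

The reason is that a window cannot tell whether the jumps it contains are the only ones in the sample. To be safe when they are, the proxy has to discount small clusters of jumps. When such clusters occur throughout the sample, the discount becomes a bias, and averaging does not remove it. Part of this bias can be cancelled by giving larger clusters weights of both signs. In the example above, the optimal error then improves by a factor of exact order $\sqrt{\log T}$.

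These bounds involve laws whose kurtosis changes with $T$. We therefore also fix $\kappa$ and study the constant in front of $\sqrt{z/T}$. For $z\to\infty$ and $m=o(T/z^2)$, we show that local tuning improves the worst-case constant by at most a universal factor over clipping at a level chosen in advance.

It is well known in distributed estimation that averaging leaves bias untouched (Zhang et al., 2013; Shamir et al., 2014). Szabó and van Zanten (2019) showed that locally tuned nonparametric procedures can be globally suboptimal. Those results analyze particular local estimators, whereas our lower bounds cover all measurable ones, on overlapping windows. Our hard examples are rare-jump laws, as in Catoni (2012) and Devroye et al. (2016). Gaining a logarithm through Chebyshev polynomials is an idea from functional estimation (Wu and Yang, 2019), and our complex-analytic step is in the spirit of Borwein et al. (1999). To our knowledge, the rates and the comparison with fixed clipping are new.

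Section 2 relates forecast rankings to the average error of a proxy. Section 3 gives the minimax rates, Section 4 treats fixed kurtosis, and Section 5 discusses limitations. The appendix contains the proofs.

## 2 Evaluation of forecasts with rolling proxies

### 2.1 Loss differences

The robust losses of Patton (2011), including the mean squared error (MSE) and the quasi-likelihood loss, have the form $L(\sigma^2,h)=a_0(h)+a_1(h)\sigma^2+a_2(\sigma^2)$. Consider two forecast series $h_{1t}$ and $h_{2t}$. Replacing $\sigma_t^2$ by a proxy $\hat\sigma_t^2$ changes their average loss difference by
$$\frac1T\sum_{t=1}^Tq_t(\hat\sigma_t^2-\sigma_t^2),\qquad q_t=a_1(h_{2t})-a_1(h_{1t}).\tag{2.1}$$
Up to normalization, this is the quantity that Theorems 3–5 of WAZ control for bounded deterministic weights. The loss difference is affine in the proxy, so it remains meaningful if the proxy takes negative values.

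### 2.2 False comparison

A large value of (2.1) does produce wrong rankings. Suppose that $\sigma_t^2\equiv\sigma^2$, and write $\bar e=T^{-1}\sum_t(\hat\sigma_t^2-\sigma^2)$. The empirical MSE of the constant forecast $\sigma^2+2x$ minus that of the true variance equals $4x(x-\bar e)$. Thus, for $x>0$, the true variance loses to one of the forecasts $\sigma^2\pm2x$ exactly when $|\bar e|>x$. All our lower bounds are bounds on $|\bar e|$.

## 3 Minimax deviation of rolling proxies

### 3.1 Problem setup

**Assumption 1.** The returns $X_s$ are i.i.d. with mean zero, variance $\sigma^2$ and $\kappa=\operatorname{Var}(X_s^2)<\infty$.

This is the setting of WAZ with all smoothness parameters equal to zero. Lower bounds under Assumption 1 apply to every model that contains it.

An *$m$-proxy* is a sequence
$$\hat\sigma_t^2=f_t(X_t,\dots,X_{t+m-1}),\qquad 1\le t\le T.$$
The measurable real functions $f_t$ may depend on $t,T,m$ and $z$, but not on the law of the returns. Backward and centered windows reduce to this form by shifting the index. The exponentially weighted average on a finite window is an example, and so are the three data-driven proxies of WAZ, whose window length is denoted there by $m+1$.

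We say that a proxy has *accuracy $\varepsilon$* if
$$\mathbb P\Big(\Big|\frac1T\sum_{t=1}^Tq_t(\hat\sigma_t^2-\sigma^2)\Big|>\varepsilon\sqrt\kappa\Big)\le e^{-z}\tag{3.1}$$
for every law satisfying Assumption 1 and every deterministic $q\in[-1,1]^T$.

Throughout, $c$ and $C$ denote positive universal constants, and $\lesssim$ and $\asymp$ hide such constants. Put $N=\lceil T/m\rceil$ and $\ell=1+\log N$. In this section we assume, for a sufficiently large universal $C_0$, that
$$z\ge C_0,\qquad C_0(\ell+z/\ell)\le m\le T.\tag{3.2}$$
The relevant rates are
$$r_0=\frac{e^{z/2}}{\sqrt T},\qquad r_+=\sqrt{\frac{\ell+z}{m\ell}},\qquad r_\pm=r_+\min\Big\{1,\frac{\sqrt{\ell+z}}{\ell}\Big\}.$$

### 3.2 Lower bounds

**Theorem 1.** *Under (3.2), the following hold for a universal $c>0$.*

1. *No $m$-proxy has accuracy $c\min\{r_0,r_\pm\}$.*
2. *No nonnegative $m$-proxy has accuracy $c\min\{r_0,r_+\}$.*

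*Both statements remain true if (3.1) is required only for $q_t\equiv1$ and the normal mixtures*
$$(1-p)\mathcal N(0,1)+p\,\mathcal N(0,1+b),\qquad 0\le p\le1,$$
*where $b$ is known and sufficiently large in terms of $(T,m,z)$. Part 1 also remains true with $q_t\equiv1$ and the symmetric laws with $X_s^2\in\{1,2\}$.*

**Remark 1.** We have $r_\pm\ge\sqrt{z/T}\cdot\sqrt{T/m}/\ell$ and $r_0=\sqrt{z/T}\cdot\sqrt{e^z/z}$. Hence, if $z\to\infty$, accuracy $O(\sqrt{z/T})$ forces $T/m=O(1)$. No choice of weights, loss function or inflation factor avoids this.

**Remark 2.** Theorem 1 does not contradict Theorems 3–5 of WAZ, because their thresholds depend on the law. Their Theorem 2 describes the fitted threshold asymptotically. Our result shows that no analysis of a locally fitted threshold can yield a uniform bound of order $\sqrt{\kappa z/T}$ when $z\to\infty$ and $m=o(T)$.

### 3.3 Proxies that attain the bounds

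Let $k=1+\lceil8z/\ell\rceil$, and let $Y_{[1]}\ge\dots\ge Y_{[m]}$ be the ordered squared returns in the window at date $t$. Our first proxy is the rolling Winsorized mean
$$(\hat\sigma_{\rm win})_t^2=\frac1m\sum_{i=1}^m\min\big\{\max(Y_{[i]},Y_{[m-k+1]}),\,Y_{[k]}\big\}.$$

The second proxy corrects its bias, and is defined when $\ell\ge88k$. Let $n=\lfloor m/(8k)\rfloor$, let $d$ be the largest odd integer not exceeding $\ell/(88k)$, and let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. Define the polynomials
$$F(p)=\frac{1-\mathsf T_d(1-np/d)}{ndp},\qquad \Phi(x)=\sum_{r=k}^{2k}\binom{2k}rx^r(1-x)^{2k-r},$$
$$Q(p)=p\,\Phi\big((1-p)^{2n}F(p)\big).$$
Composition with $\Phi$ is the usual majority amplification; see, for example, Buhrman et al. (2007). The degree of $Q$ is at most $m/2+2kd\le m$, so there are unique numbers $\rho_j$ with
$$mQ(p)=\sum_{j=0}^m\rho_j\binom mjp^j(1-p)^{m-j}.$$
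We set
$$(\hat\sigma_{\rm deb})_t^2=(\hat\sigma_{\rm win})_t^2-\frac1m\sum_{j=k}^{m-k}(\rho_j-\rho_{m-j})(Y_{[j]}-Y_{[j+1]}).\tag{3.3}$$

**Theorem 2.** *Under (3.2), the following hold for a universal $C$.*

1. *The squared return $X_t^2$ has accuracy $r_0$.*
2. *The nonnegative proxy $\hat\sigma^2_{\rm win}$ has accuracy $Cr_+$.*
3. *If $\ell\ge88k$, then $\hat\sigma^2_{\rm deb}$ has accuracy $Cr_\pm$. If $\ell<88k$, then $\hat\sigma^2_{\rm win}$ has accuracy $Cr_\pm$.*

Theorems 1 and 2 match throughout (3.2). The main regimes of the optimal accuracy are as follows.

| Confidence parameter | Nonnegative proxies | All proxies |
|---|---|---|
| $z\le\ell-\log\ell$ | $e^{z/2}/\sqrt T$ | $e^{z/2}/\sqrt T$ |
| $\ell\le z\le\ell^2$ | $\sqrt{z/(m\ell)}$ | $z/\sqrt{m\ell^3}$ |
| $z\ge\ell^2$ | $\sqrt{z/(m\ell)}$ | $\sqrt{z/(m\ell)}$ |

**Remark 3.** In the first row, no rolling proxy improves on the raw squared return by more than a constant. In the last row, the effective sample size is $m\ell$ in place of $T$. Averaging over $N$ disjoint windows is then worth only about $\log N$ of them.

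**Remark 4.** The same rate $\min\{r_0,r_\pm\}$ holds for one-shot averaging of $N$ estimators of a mean with unknown finite variance, each computed from its own block of $m$ observations. For the lower bound, let $f_t$ be $m$ times the block estimator at the first date of a block and zero elsewhere. For the upper bound, use a single residue class in the proof of Lemma 3.

## 4 Rolling proxies under fixed kurtosis

WAZ allow their constants to depend on $\kappa/\sigma^4$. They favor the Huber proxy because its constant involves the central fourth moment and not the absolute one. We now determine which dependence on $\kappa$ is possible when $\kappa$ is unknown.

Let $\mathcal P_\kappa$ be the set of mean-zero laws with $1\le\sigma^2\le2$ and $\operatorname{Var}(X_s^2)\le\kappa$. Consider a sequence of $m$-proxies indexed by $T$, with $m=m_T$ and $z=z_T$. Let $e_T(\kappa)$ be the infimum of all $x$ such that $\mathbb P(|\bar e|>x)\le e^{-z}$ for i.i.d. returns from every law in $\mathcal P_\kappa$. For $\kappa,\beta>0$, define
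$$\Gamma(\kappa)=\limsup_{T\to\infty}\sqrt{T/z}\;e_T(\kappa),\qquad \Gamma_\beta(\kappa)=\frac\kappa\beta+\frac{\beta}{\log(e+\beta^2/\kappa)}.$$

**Theorem 3.** *Suppose that $z\to\infty$ and $mz^2/T\to0$.*

1. *For every $\beta>0$, the clipped proxy $\min\{X_t^2,\beta\sqrt{T/z}\}$ satisfies $\Gamma(\kappa)\le C\,\Gamma_\beta(\kappa)$ for all $\kappa>0$.*
2. *For every sequence of $m$-proxies there is a single $\beta>0$ such that $\Gamma(\kappa)\ge c\,\Gamma_\beta(\kappa)$ for all $\kappa>0$.*

**Remark 5.** An oracle can take $\beta=\sqrt\kappa$ and obtain a constant of order $\sqrt\kappa$. In the regime of Theorem 3, the constant of every rolling proxy grows at least linearly as $\kappa\to\infty$, and it decays no faster than $1/\log(1/\kappa)$ as $\kappa\to0$. In this worst-case sense, the locally tuned Huber proxy has at most a constant-factor advantage over clipping each squared return at a suitable deterministic level.

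## 5 Discussions

A proxy can attain the error $\sqrt{\kappa z/T}$ if it is told $\kappa$ or if it sees a fixed fraction of the sample. Our results quantify the loss when it has neither. Forecast evaluation is usually retrospective, so a natural response is to estimate the scale locally and choose the truncation level from the whole evaluation period.

Several limitations remain. The upper bounds assume constant volatility, and time variation would add approximation terms. The proxy (3.3) requires very large $T/m$, so it serves to identify the optimal rate and is not a practical recommendation. All comparisons are worst-case, and local tuning may still help for particular laws. Finally, Theorem 3 does not cover windows between the orders $T/z^2$ and $T$.

## References

Borwein, P., Erdélyi, T. and Kós, G. (1999). Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* **79**, 22–46.

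Buhrman, H., Newman, I., Röhrig, H. and de Wolf, R. (2007). Robust polynomials and quantum algorithms. *Theory Comput. Syst.* **40**, 379–395.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148–1185.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695–2725.

Hammouda, I., Minsker, S. and Ndaoud, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Holzmann, H. and Klar, B. (2023). Using proxies to improve forecast evaluation. *Ann. Appl. Stat.* **17**(3).

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

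Lee, J. C. H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$. *Proc. 62nd IEEE FOCS.*

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* **49**, 393–410.

Oliveira, R. I., Orenstein, P. and Rico, Z. F. (2025). Finite-sample properties of the trimmed mean. arXiv:2501.03694.

Patton, A. J. (2011). Volatility forecast comparison using imperfect volatility proxies. *J. Econometrics* **160**, 246–256.

Rubtsov, B. (2026). Finite-sample bounds for mean estimation with an estimated scale. arXiv:2612.09049.

Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *Proc. 31st ICML.*

Szabó, B. and van Zanten, H. (2019). An asymptotic analysis of distributed nonparametric methods. *J. Mach. Learn. Res.* **20**.

Wang, L., Zheng, C., Zhou, W. and Zhou, W.-X. (2021). A new principle for tuning-free Huber regression. *Statist. Sinica* **31**, 2153–2177.

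Wang, W., An, R. and Zhu, Z. (2021). Volatility prediction comparison via robust volatility proxies: an empirical deviation perspective. arXiv:2110.01189.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47**, 857–883.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* **14**, 3321–3363.

## Appendix A: Proofs

Write $\delta=e^{-z}$. For the lower bounds we use
$$X_s=Z_s\sqrt{1+b\xi_s},\qquad s\in\mathbb Z,\tag{A.1}$$
where all the $Z_s$ and $\xi_s$ are independent. The $Z_s$ are either all standard normal or all uniform random signs. Under $\mathbb P_\lambda$, $0\le\lambda\le m$, the $\xi_s$ are Bernoulli$(\lambda/m)$. We call $s$ a *jump* if $\xi_s=1$.

Block $j$ consists of the dates $(j-1)m+1,\dots,jm$, and $\boldsymbol\xi_j,\mathbf Z_j$ are the corresponding vectors. Let $K_j$ be the number of jumps in blocks $j$ and $j+1$. It is Binomial$(2m,\lambda/m)$, and the law of $(\boldsymbol\xi_j,\boldsymbol\xi_{j+1},Z)$ given $K_j$ does not depend on $\lambda$. We will often use $(1-\lambda/m)^{2m}\ge e^{-4\lambda}$ for $\lambda\le m/2$. Put
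$$k_0=\max\{2,\lceil z/(4\ell)\rceil\},$$
so that $k_0\asymp(\ell+z)/\ell$ and $k_0\le z$.

The first lemma shows that clusters of fewer than $k_0$ jumps must receive little weight.

**Lemma 1.** *For $1\le j\le N+1$, let $U_j$ be a function of $(\boldsymbol\xi_j,\boldsymbol\xi_{j+1},Z)$. Suppose that, for some $\eta>0$,*
$$\sum_j\mathbb P_\lambda(|U_j|>2\eta\sqrt\lambda)\le48\delta e^{4\lambda},\qquad0\le\lambda\le m/2.\tag{A.2}$$
*Let $V_j=U_j\mathbf 1\{|U_j|\le\eta\sqrt{K_j}\}$. Then, for $0<\lambda\le m$:*

*(i) $\sum_j\mathbb P_\lambda(V_j\ne U_j)\le48\delta e^{30\lambda}$;*

*(ii) $\sum_j\mathbb P_\lambda(|V_j|>v\eta\sqrt\lambda)\le C\delta/v^2$ for $v\ge14$;*

*(iii) $\sum_j\mathbb E_\lambda|V_j|\mathbf 1\{K_j<k_0\}\le C\eta\big(\lambda\sqrt{N\delta}+\sqrt\lambda/N\big)$.*

**Proof of Lemma 1.** Let $\pi_i(u)=\sum_j\mathbb P(|U_j|>u\eta\sqrt i\mid K_j=i)$. For $1\le i\le2m$ and $0<u\le1$, apply (A.2) at $\lambda=u^2i/4$. Since $\mathbb P_\lambda(K_j=i)\ge(2\lambda/i)^ie^{-4\lambda}$, we get
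$$\pi_i(u)\le48\delta(2e^2/u^2)^i\le48\delta(4/u)^{2i}.\tag{A.3}$$
Taking $\lambda=0$ gives $\pi_0(1)\le48\delta$. Part (i) follows from $\mathbb E_\lambda16^{K_j}\le e^{30\lambda}$.

For (ii), only the counts $i\ge1$ with $u=v\sqrt{\lambda/i}<1$ contribute. By (A.3) and $\mathbb P_\lambda(K_j=i)\le(2e\lambda/i)^i$, the sum is at most $48\delta\sum_{i\ge1}(32e/v^2)^i\le C\delta/v^2$.

For (iii), note that $V_j=0$ when $K_j=0$. For $i\ge1$,
$$\sum_j\mathbb E(|V_j|\mid K_j=i)\le\eta\sqrt i\int_0^1\min\{2N,48\delta(4/u)^{2i}\}\,du\le C\eta\sqrt i\,N(\delta/N)^{1/(2i)}.$$
For $i=1$ the right side is $C\eta\sqrt{N\delta}$, and $\mathbb P_\lambda(K_j=1)\le2\lambda$. For $2\le i<k_0$ we have $i<z/(4\ell)$, so $\delta^{1/(2i)}\le N^{-2}$ and the right side is at most $C\eta\sqrt i/N$. Finally, $\mathbb E_\lambda\sqrt{K_j}\le\sqrt{2\lambda}$. ∎

The next lemma converts a deviation bound into a bound on the bias.

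**Lemma 2.** *Let $H=\sum_jh_j(\zeta_{j-1},\zeta_j,\zeta_{j+1})$ be a finite sum, where the $\zeta_j$ are independent and $|h_j|\le x$. If $\mathbb P(|H-y|>x)\le1/5000$, then $|\mathbb EH-y|\le2x$.*

**Proof of Lemma 2.** Let $s^2=\mathbb E(H-y)^2$. It suffices to rule out $s>2x$. Let $M_j$ be the martingale differences of $H$ obtained by revealing the $\zeta_j$ in order. Then $M_j$ is a centered function of $(\zeta_{j-2},\zeta_{j-1},\zeta_j)$, $|M_j|\le6x$, and $\sum_j\mathbb EM_j^2\le s^2$.

Within a residue class modulo 3 the $M_j$ are independent. If $s>2x$, their sum therefore has fourth moment at most $3s^4+36x^2s^2\le12s^4$. Hence $\|H-y\|_4\le(1+3\cdot12^{1/4})s\le7s$. The Paley–Zygmund inequality gives $\mathbb P(|H-y|>s/2)\ge(9/16)7^{-4}>1/5000$, a contradiction. ∎

**Proof of Theorem 1.** In each part we choose $\eta=\eta(T,m,z)>0$ and show that accuracy $\eta/(4\sqrt m)$ is impossible in the family (A.1). Suppose that it is attained.

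Let $g_j$ be $m/(bT)$ times the sum of $\hat\sigma_t^2$ over the dates $t\in[1,T]$ in block $j$. Then $g_j$ depends only on blocks $j$ and $j+1$. Put $S=S(\xi,Z)=\sum_{j=1}^Ng_j$.

With $p=\lambda/m$ we have $\sigma^2=1+bp$. For random signs, $\kappa\le b^2p$. For normal $Z_s$, $\kappa=2+4bp+3b^2p-b^2p^2\le6+3b^2p$. Thus (3.1) implies
$$\mathbb P_\lambda\Big(|S-m/b-\lambda|>\tfrac12\eta\sqrt\lambda+\theta\Big)\le\delta,\qquad0\le\lambda\le m,\tag{A.4}$$
where $\theta=0$ for signs and $\theta=\eta\sqrt m/b$ for normals.

*Part 1.* For a small universal $c_1$, define
$$R=\frac{\min\{z,\ell+k_0\}}{60},\qquad x_1=\frac{k_0\sqrt R}{60(\ell+R)},\qquad\eta=c_1\min\{(N\delta)^{-1/2},x_1\}.$$
We have $R\le m$ by (3.2), and $x_1\le\sqrt R$ because $k_0\le60R$.

If $z\ge\ell/2$, then $R\asymp\ell+k_0$ and $x_1\asymp k_0/\sqrt{\ell+k_0}\asymp\sqrt m\,r_\pm$. If $z<\ell/2$, then $x_1\gtrsim1/\ell\gtrsim e^{-\ell/4}\gtrsim(N\delta)^{-1/2}$. Since $(N\delta)^{-1/2}\asymp\sqrt m\,r_0$, in both cases $\eta\gtrsim\sqrt m\min\{r_0,r_\pm\}$. It therefore suffices to reach a contradiction for this $\eta$.

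*Step 1: removing the background.* Let $D=S(\xi,Z)-S(0,Z)$. We claim that
$$\mathbb P_\lambda(|D-\lambda|>\eta\sqrt\lambda)\le2\delta,\qquad0\le\lambda\le m.\tag{A.5}$$
For signs, with any $b>0$, this follows from (A.4) at $\lambda$ and at $0$. For normals, the same argument works when $\lambda\ge16m/b^2$. Take $b$ so large that $16m/b^2\le\min\{\eta^2,\delta/(N+1)\}$. For smaller $\lambda$, blocks $1,\dots,N+1$ contain no jump with probability at least $1-\delta$, and then $|D-\lambda|=\lambda\le\eta\sqrt\lambda$.

*Step 2: localization.* Let $\xi^{\ge j}$ be $\xi$ with all jumps before block $j$ erased, and put
$$U_j=S(\xi^{\ge j},Z)-S(\xi^{\ge j+1},Z).$$
Then $D=\sum_{j=1}^{N+1}U_j$. Only $g_{j-1}$ and $g_j$ contribute to $U_j$, so it is a function of $(\boldsymbol\xi_j,\boldsymbol\xi_{j+1},\mathbf Z_{j-1},\mathbf Z_j,\mathbf Z_{j+1})$. We now verify (A.2).

Let $\xi'$ be an independent copy of $\xi$. Let $\Delta_j$ be $S$ minus its value after $\boldsymbol\xi_j$ is replaced by $\boldsymbol\xi_j'$. As $j$ runs through a residue class modulo 3, the $\Delta_j$ are independent and symmetric. Their sum is the change in $D$ when all blocks in the class are replaced. By (A.5), this sum exceeds $2\eta\sqrt\lambda$ in absolute value with probability at most $4\delta$.

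Lévy's inequality states that $\mathbb P(\max_j|\Delta_j|>x)\le2\mathbb P(|\sum_j\Delta_j|>x)$ for independent symmetric variables (Ledoux and Talagrand, 1991, Proposition 2.3). Using independence once more, we obtain within each class
$$\sum_j\mathbb P_\lambda(|\Delta_j|>2\eta\sqrt\lambda)\le-\log(1-8\delta)\le16\delta.$$
The event $\{\boldsymbol\xi_{j-1}=\boldsymbol\xi_j'=0\}$ is independent of $U_j$ and has probability at least $e^{-4\lambda}$. On it, $\Delta_j=U_j$. Summing over the three classes proves (A.2).

*Step 3: a polynomial close to the identity.* Let $V_j$ be as in Lemma 1, and let $0<\lambda\le R$. Clip each $V_j$ to $[-x,x]$ with $x=14\eta\sqrt\lambda$, and call the sum $H$. By (A.5) and Lemma 1(i)–(ii),
$$\mathbb P_\lambda(|H-\lambda|>x)\le C\delta e^{30\lambda}\le Ce^{-z/2}\le1/5000.$$
Lemma 2 gives $|\mathbb E_\lambda H-\lambda|\le2x$. Integrating Lemma 1(ii) shows that clipping changes the expectation by at most $C\eta\sqrt\lambda$.

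Now define
$$G(\lambda)=\sum_j\mathbb E_\lambda V_j\mathbf 1\{K_j\ge k_0\}=\sum_{i=k_0}^{2m}w_i\binom{2m}i\Big(\frac\lambda m\Big)^i\Big(1-\frac\lambda m\Big)^{2m-i},$$
where $w_i=\sum_j\mathbb E(V_j\mid K_j=i)$. By Lemma 1(iii) and $\eta\sqrt{N\delta}\le c_1$, for small $c_1$ we have
$$|G(\lambda)-\lambda|\le\lambda/4+C_1\eta\sqrt\lambda,\qquad0\le\lambda\le R,\tag{A.6}$$
where $C_1\ge1$ does not depend on $c_1$. The polynomial $G$ vanishes to order at least $k_0$ at zero. Moreover $|w_i|\le2N\eta\,i$, so for complex $\lambda$,
$$|G(\lambda)|\le4N\eta|\lambda|(1+2|\lambda|/m)^{2m-1}\le4N\eta|\lambda|e^{4|\lambda|}.\tag{A.7}$$

*Step 4: no such polynomial exists.* Put $x_0=4C_1\eta$, and take $c_1$ small enough that $x_0\le x_1/8$. By (A.6),
$$G(x_0^2)\ge x_0^2/2.\tag{A.8}$$
The function
$$\Psi(x)=\frac{G(x^2)}{x(x+\mathrm ix_0)}$$
is analytic on the closed half-disc $\{|x|\le\sqrt R,\ \operatorname{Im}x\ge0\}$. On the diameter, (A.6) gives $|\Psi|\le3/2$. On the arc, (A.7) and $|x+\mathrm ix_0|\ge4\eta$ give $|\Psi|\le N\sqrt R\,e^{4R}\le e^{\ell+5R}$.

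The harmonic measure of the arc at $x$ is
$$\frac2\pi\arg\frac{\sqrt R+x}{\sqrt R-x}\le\frac4\pi\arctan\frac{|x|}{\sqrt R}\le\frac{2|x|}{\sqrt R}.$$
The maximum principle for $\log|\Psi|$ therefore yields
$$|\Psi(x)|\le\tfrac32\exp\{2(\ell+5R)|x|/\sqrt R\}.$$
For $|x|=x_1$ the right side is at most $\frac32e^{k_0}$. The squares of these points cover the whole circle $|\lambda|=x_1^2$, so $|G|\le3e^{k_0}x_1^2$ on that circle. Applying the maximum principle to $G(\lambda)/\lambda^{k_0}$ and using $k_0\ge2$, we get
$$|G(x_0^2)|\le3e^{k_0}x_1^2(x_0/x_1)^{2k_0}\le3e(e/64)^{k_0-1}x_0^2<x_0^2/2.$$
This contradicts (A.8). Random signs with $b=1$ give the claim about $X_s^2\in\{1,2\}$.

*Part 2.* If $N$ is bounded by a universal constant, then $r_+\asymp r_\pm$ and Part 1 applies. We may therefore assume that $N$ is large. For a small universal $c_2$, take
$$\eta=c_2\min\{(N\delta)^{-1/2},\sqrt{k_0}\}\asymp\sqrt m\min\{r_0,r_+\},\qquad\lambda_0=\eta^2,\qquad\lambda_1=k_0/4.$$
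Then $\lambda_0\le\min\{\lambda_1,z/60\}$ and $\lambda_1\le m/2$. Let $\theta'=\theta+m/b$, and take $b$ so large that $(N+1)\theta'\le\lambda_0/4$. This time put
$$U_j=\min\{(g_j-\theta')_+,\lambda_0\}.$$
Since every $g_j$ is nonnegative,
$$\min\{\lambda_0,S-N\theta'\}\le\sum_jU_j\le(S-\theta')_+.\tag{A.9}$$

By (A.4), with probability at least $1-\delta$ every $U_j$ is at most $\min\{\eta^2,\lambda+\eta\sqrt\lambda/2\}\le2\eta\sqrt\lambda$. The $U_j$ with indices of the same parity are independent. So the left side of (A.2) is at most $-2\log(1-\delta)\le4\delta$, and Lemma 1 applies.

Under $\mathbb P_{\lambda_0}$, (A.4), (A.9) and Lemma 1(i) show that $\sum_jV_j\ge\lambda_0/4$ with probability at least $1/2$. As $V_j\ge0$,
$$\sum_j\mathbb E_{\lambda_0}V_j\ge\lambda_0/8.\tag{A.10}$$
Under $\mathbb P_{\lambda_1}$, we have $\sum_jV_j\le2\lambda_1$ with probability at least $1-\delta$. Lemma 2 with $y=0$ and $x=2\lambda_1$ gives $\sum_j\mathbb E_{\lambda_1}V_j\le4\lambda_1$.

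For $i\ge k_0$,
$$\frac{\mathbb P_{\lambda_0}(K_j=i)}{\mathbb P_{\lambda_1}(K_j=i)}\le(\lambda_0/\lambda_1)^{k_0}e^{4\lambda_1}=(e\lambda_0/\lambda_1)^{k_0}.$$
Hence the counts $i\ge k_0$ contribute at most $4\lambda_1(e\lambda_0/\lambda_1)^{k_0}\le16e^2c_2^2\lambda_0$ to the left side of (A.10). By Lemma 1(iii), the other counts contribute at most $C(c_2+1/N)\lambda_0$. For small $c_2$ and large $N$, this contradicts (A.10). ∎

For the upper bounds we need to average overlapping windows that have only $k$ moments.

**Lemma 3.** *Let $W_t$ be a function of $(X_t,\dots,X_{t+m-1})$ with $\|W_t\|_k\le M$, where $k\ge\max\{2,8z/\ell\}$. For every $q\in[-1,1]^T$, with probability at least $1-e^{-z}$,*
$$\Big|\frac1T\sum_tq_t(W_t-\mathbb EW_t)\Big|\le CM\min\{1,\sqrt k\,e^{-3\ell/8}\}.$$

**Proof of Lemma 3.** Take $M=1$. Following Hoeffding (1963), split the dates into $m$ residue classes modulo $m$. Each class consists of at most $N$ independent terms, and $m/T\le2/N$.

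By symmetrization and Khintchine's inequality, the centered weighted sum over a class has $L^k$ norm at most $C\sqrt{kN}$. The full average thus has norm at most $C\sqrt{k/N}$. Markov's inequality at level $e^{-z}$ costs a factor $e^{z/k}\le e^{\ell/8}$. This gives the bound $C\sqrt k\,e^{-3\ell/8}$, which is at most a universal constant if $k\le\ell$.

It remains to prove a constant bound when $k>\ell$. Let $\chi_t=|W_t|\mathbf 1\{|W_t|>2e\}$, which is nonzero with probability at most $(2e)^{-k}$. Let $J_t$ count the nonzero $\chi_s$ with $s\ne t$ in the class of $t$. Within one class, Hölder's inequality and independence give
$$\mathbb E\Big(\sum_t\chi_t\Big)^k\le\sum_t\mathbb E\chi_t^k\;\mathbb E(1+J_t)^{k-1}\le N\max_t\mathbb E2^{kJ_t}\le N\exp(Ne^{-k})\le e^k.$$
Summing over classes gives $\|T^{-1}\sum_t\chi_t\|_k\le2e/N$. So $T^{-1}\sum_t\chi_t\le2e^{1+\ell/8}/N\le C$ with probability at least $1-e^{-z}$. The average in the lemma is at most $1+2e+T^{-1}\sum_t\chi_t$ in absolute value. ∎

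**Proof of Theorem 2.** Part 1 is Chebyshev's inequality. The other two proxies are exact if $\kappa=0$, and they commute with increasing affine maps of the squared returns. We may therefore replace the squared returns in a window by i.i.d. variables $Y_1,\dots,Y_m$ with mean 0 and variance 1. Let $W$ and $W'$ be the resulting Winsorized and debiased statistics. By (3.2), $m\ge8k$.

*Part 2.* Put $\tau=\sqrt{m/k}$ and $\Lambda=\max\{|Y_{[k]}|,|Y_{[m-k+1]}|\}$. At least $k$ of the $|Y_i|$ are at least $\Lambda$, so
$$\mathbb P(\Lambda>u\tau)\le\binom mk(u\tau)^{-2k}\le(e/u^2)^k.$$
Integrating gives $\|\Lambda\|_{3k/2}\le3\tau$.

Let $\widetilde W$ be the average of the $Y_i$ clipped to $[-\tau,\tau]$. Then $|\mathbb E\widetilde W|\le1/\tau$, and Bernstein's inequality gives $\|\widetilde W\|_k\le C\sqrt{k/m}$. The count $I=\#\{i:|Y_i|>\tau\}$ is binomial with mean at most $k$, so $\|I\|_{3k}\le Ck$.

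The averages $W$ and $\widetilde W$ differ in at most $2k+I$ terms, each by at most $\Lambda+\tau$. Hölder's inequality yields
$$\|W\|_k\le C\sqrt{k/m}+m^{-1}\|2k+I\|_{3k}\|\Lambda+\tau\|_{3k/2}\le C\sqrt{k/m}.\tag{A.11}$$
This bounds the bias, and Lemma 3 bounds the fluctuation by the same order. Finally, $\sqrt{k/m}\asymp r_+$.

*Part 3.* If $\ell<88k$, then $r_+\asymp r_\pm$ and Part 2 applies. Assume that $\ell\ge88k$. Then
$$r_\pm\asymp k/\sqrt{m\ell},\qquad n\ge m/(16k),\qquad d\ge\ell/(264k).$$

We first bound $Q$. For $0\le p\le2d/n$, write $1-np/d=\cos2\alpha$. Then
$$F(p)=\Big(\frac{\sin d\alpha}{d\sin\alpha}\Big)^2\le\min\Big\{1,\frac2{ndp}\Big\}.$$
This formula also shows that $F(0)=1$ and, since $d$ is odd, that all $d-1$ roots of $F$ are positive.

For $p>2d/n$, let $y=np/d-1>1$. The numerator of $F$ is $1+\mathsf T_d(y)\le2(2y)^d\le2e^{np}$, and $2/(ndp)\le1$. Consequently $0\le(1-p)^nF(p)\le\min\{1,2/(ndp)\}$ throughout $[0,1]$. Markov's inequality for the binomial law gives $0\le\Phi(x)\le2x$ on $[0,1]$. Therefore
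$$0\le Q(p)\le\min\{2p(1-p),\,4/(nd)\},\qquad 0\le p\le 1.\tag{A.12}$$

Next we bound the bias. Since $1-\Phi$ vanishes to order $k+1$ at 1, we have $Q(p)=p+O(p^{k+2})$ at 0. Also, $Q$ vanishes to order at least $2nk$ at 1. Thus $\rho_j=j$ and $\rho_{m-j}=0$ for $0\le j<k$. With $J(y)=\#\{i:Y_i>y\}$, definition (3.3) becomes
$$W'=\frac1m\sum_iY_i-\frac1m\int_{\mathbb R}\big(\rho_{J(y)}-\rho_{m-J(y)}\big)\,dy.$$
The integrand is bounded and vanishes outside the range of the sample, so Fubini's theorem applies. Put $p(y)=\mathbb P(Y_1>y)$. Chebyshev's inequality gives $p(y)(1-p(y))\le y^{-2}$. By (A.12),
$$|\mathbb EW'|=\Big|\int\{Q(p(y))-Q(1-p(y))\}\,dy\Big|\le\int\min\Big\{\frac2{y^2},\frac4{nd}\Big\}dy\le\frac C{\sqrt{nd}}\le\frac{Ck}{\sqrt{m\ell}}.\tag{A.13}$$

We now bound the $\rho_j$. Write $\Phi(x)=\sum_{r=k}^{2k}\phi_rx^r$, where $\sum_r|\phi_r|\le9^k$. Then
$$Q(p)=\sum_{r=k}^{2k}\phi_r\,p(1-p)^{2nr}F(p)^r,\qquad m/8\le2nr\le m/2.$$
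Consider $p^i(1-p)^l$ in the basis $\binom mjp^j(1-p)^{m-j}$. Its $j$-th coefficient is the probability that a uniformly random $j$-subset of $\{1,\dots,m\}$ avoids $l$ given points and contains $i$ other given points. For $m/8\le l\le m/2$, this probability is at most $e^{-j/8}(2j/m)^i$. The coefficients of $F$ alternate in sign, because its roots are positive. Hence
$$|\rho_j|\le2j\,9^ke^{-j/8}F(-2j/m)^{2k}.$$
Write $1+2nj/(md)=\cosh2u$ with $u\ge0$, so that $u^2\le nj/(md)\le j/(8kd)$. Then
$$F(-2j/m)^{2k}=\Big(\frac{\sinh du}{d\sinh u}\Big)^{4k}\le e^{4kdu}\le e^{\sqrt{2kdj}}\le e^{8kd+j/16}.$$
It follows that $|\rho_j|\le12e^{11kd}\le12e^{\ell/8}$ for all $j$.

By (3.3), $|W'-W|\le48e^{\ell/8}\Lambda/m$. With (A.11) this gives $\|W'\|_k\le Ce^{\ell/8}\sqrt{k/m}$. Lemma 3 then bounds the fluctuation by $Cke^{-\ell/4}/\sqrt m\le Ck/\sqrt{m\ell}$. Adding (A.13) completes the proof. ∎

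**Proof of Theorem 3.** *Part 1.* Let $b=\beta\sqrt{T/z}$, which tends to infinity. Uniformly over $\mathcal P_\kappa$, for large $T$ the absolute bias is
$$\mathbb E(X_t^2-b)_+\le\frac{\kappa}{4(b-\sigma^2)}\le\frac\kappa\beta\sqrt{z/T}.$$
The centered clipped terms are bounded by $b$ and have variance at most $\kappa$. By Bennett's inequality, their average exceeds $x\sqrt{z/T}$ in absolute value with probability at most
$$2\exp\Big\{-\frac{zx}{2\beta}\log\Big(1+\frac{\beta x}\kappa\Big)\Big\}.$$
Take $x=8\Gamma_\beta(\kappa)$ and put $w=e+\beta^2/\kappa$. Then $x/\beta\ge8/\log w$ and $1+\beta x/\kappa\ge w/\log w\ge\sqrt w$. The probability is therefore at most $2e^{-2z}\le e^{-z}$.

*Part 2.* Define
$$\mathcal B=\Big\{\beta>0:\ \Gamma(\kappa_0)<\frac\beta{32\log(e+\beta^2/\kappa_0)}\text{ for some }\kappa_0>0\Big\}.$$
The main step is to show that
$$\beta\in\mathcal B\quad\Longrightarrow\quad\Gamma(\kappa)\ge\frac\kappa{8\beta}\quad\text{for all }\kappa\ge\beta^2.\tag{A.14}$$
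Fix $\beta\in\mathcal B$ and a corresponding $\kappa_0$. Put
$$w=e+\beta^2/\kappa_0,\qquad u=\frac1{2\log w},\qquad u_0=\frac uw.$$
For fixed $v\ge0$, let $\mathbb P^{v}$ be the model (A.1) with random signs, $b=\beta\sqrt{T/z}$ and jump probability $vz/T$. For large $T$, its marginal law belongs to $\mathcal P_\kappa$ whenever $v\beta^2\le\kappa$. Let
$$D(\xi,Z)=\frac1{\sqrt{Tz}}\sum_{t=1}^T\{\hat\sigma_t^2(\xi,Z)-\hat\sigma_t^2(0,Z)\}.$$
If $\gamma>\Gamma(\kappa)$ and $v\beta^2\le\kappa$, the definition of $\Gamma$, applied at $v$ and at $0$, gives for large $T$
$$\mathbb P^v(|D-v\beta|>2\gamma)\le2e^{-z}.\tag{A.15}$$

We have $u_0\beta^2\le\kappa_0$, $\Gamma(\kappa_0)<u\beta/16$ and $u_0+u/8<u/2$. So (A.15) yields $\mathbb P^{u_0}(D>u\beta/2)\le2e^{-z}$. Under $\mathbb P^u$, the $T+m-1$ relevant dates contain at most $3uz/2$ jumps with probability tending to one. On that event, the likelihood ratio of $\mathbb P^u$ to $\mathbb P^{u_0}$ on these dates is at most $w^{3uz/2}=e^{3z/4}$. Hence
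$$\mathbb P^u(D>u\beta/2)\to0.\tag{A.16}$$

Now fix $\kappa\ge\beta^2$ and let $\nu=\lfloor\kappa/(u\beta^2)\rfloor$, so that $\nu\ge\kappa/(2u\beta^2)$. Under $\mathbb P^{\nu u}$, give each jump one of $\nu$ colors, uniformly and independently. The pattern $\xi^{(i)}$ of each color, together with $Z$, has law $\mathbb P^u$.

The probability that some window contains two jumps is at most $(T+m)m(\nu uz/T)^2$, which tends to zero. Outside this event,
$$D(\xi,Z)=\sum_{i=1}^\nu D(\xi^{(i)},Z).$$
Since $\nu$ is fixed, (A.16) shows that $D\le\nu u\beta/2$ with probability tending to one. Comparing with (A.15) at $v=\nu u$ gives $\Gamma(\kappa)\ge\nu u\beta/4\ge\kappa/(8\beta)$. This proves (A.14).

If $\Gamma\equiv\infty$, the theorem is trivial. Otherwise $\Gamma(\kappa_1)<\infty$ for some $\kappa_1$. Then $\mathcal B$ contains all large $\beta$, and (A.14) at $\kappa_1$ shows that $\beta_*=\inf\mathcal B>0$. Since $\beta_*/2\notin\mathcal B$,
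$$\Gamma(\kappa)\ge\frac{\beta_*}{64\log(e+\beta_*^2/\kappa)}\quad\text{for all }\kappa>0.$$
Since $\mathcal B$ meets $[\beta_*,2\beta_*]$, (A.14) also gives $\Gamma(\kappa)\ge\kappa/(16\beta_*)$ for $\kappa\ge4\beta_*^2$. For $\kappa<4\beta_*^2$ we have $\kappa/\beta_*\le5\beta_*/\log(e+\beta_*^2/\kappa)$. Together these bounds give $\Gamma\ge c\,\Gamma_{\beta_*}$ on $(0,\infty)$. ∎
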